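# One Combining Rule for All Rényi Orders in Multiple Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi divergence guarantee of Mansour, Mohri and Rostamizadeh for adaptation from $k$ sources to a known target uses a different combining rule for each order $\alpha$. We ask whether one rule, computed from the input distributions alone, can serve all orders. We give an explicit rule that does so within a factor $e$. It is also within a factor $e$ of the minimax loss at every level of source loss, and it transfers the entire tail of the loss from the sources to the target. The constant $e$ is optimal. For distribution weighted combinations the optimal factor is exactly $k$, and for the tail guarantee this remains true when their parameter is tuned with the labels. For arbitrary functions of the source densities it is exactly $(k+1)/2$, and is attained by the 2-norm rule. Finally, we give one rule that is within a factor 12 of optimal for all power moments of the loss, and show that the factor returns to $(k+1)/2$ for general convex moments.

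## 1 Introduction

In *multiple source adaptation*, a learner is given distributions $Q_1,\ldots,Q_k$ and, for each $i$, a hypothesis $h_i$ with loss at most $\epsilon$ on $Q_i$. It must combine these hypotheses so as to predict well on a target distribution $P$ [8]. Mansour, Mohri and Rostamizadeh [9, Theorem 2] proved that, for a convex loss bounded by $M$ and each $\alpha>1$, some *distribution weighted combination* has target loss at most
$$(d_\alpha\,\epsilon)^{\frac{\alpha-1}{\alpha}}M^{\frac1\alpha}.\tag{1}$$
Here $d_\alpha$ is the exponential of the Rényi divergence of order $\alpha$ from $P$ to the closest mixture of the sources. The combination is determined by that mixture. It needs no labels and can be fixed before the hypotheses are trained.

The closest mixture depends on $\alpha$, however, and the best $\alpha$ depends on $\epsilon$. This matters whenever a rule is reused across tasks. It also matters for a single task, since frequent small losses and rare large ones call for different orders. *Can one rule attain (1) for all orders at once?*

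Two partial answers are known. The uniform combining rule serves all orders with $k\epsilon$ in place of $\epsilon$ [9, Lemma 1 and Theorem 8]. A fixed-point argument removes the factor $k$ for the mean loss, but its parameter depends on the labels [9, Theorem 5]. Later work gives algorithms that search for this parameter using labeled source data [3, 6]. More general input-dependent weights have recently been studied for mixture targets [4, 11]. To our knowledge, the question above has not been considered.

This paper answers it. For each class of rules, we determine the smallest factor by which (1) must be multiplied for one rule in the class to satisfy it for all $\alpha$ and $\epsilon$.

| Class of rules | Optimal factor |
|---|---|
| distribution weighted combinations | $k$ |
| the $r$-norm rule of [9] | $1+(k-1)(r-1)^{1-1/r}/r$ |
| all functions of the source densities | $(k+1)/2$ |
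| all rules | between $e-O(k^{-1/3})$ and $e$ |

The rule achieving $e$ replaces the parameter of a distribution weighted combination by a *curve* of parameters. Each input reads its parameter at the point where the curve covers its target probability. This rule bounds every tail probability of the loss, each with its own best order. No distribution weighted combination matches the resulting bound on the expected loss within a factor less than $k$, even if it is tuned with all the labels. We also prove a version of (1) for all moments of an unbounded loss, and show that it does not extend from powers to general convex functions.

Several ideas come from other areas. The constant $e$ is that of randomized online bidding, which Chrobak, Kenyon, Noga and Young [2] proved optimal and applied to incremental facility location. Our averaging argument and the pattern used in Theorem 8 are fractional counterparts of their upper and lower bounds. The sparse approximation of a concave envelope in Section 4.1 is inspired by interpolation theory [1] and simultaneous network design [5]. The $r$-norm weights are the power heuristic of multiple importance sampling, where Veach and Guibas [10] recommended $r=2$.

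The next section gives definitions. Section 3 presents the new rule, the matching lower bound, and the analysis of the earlier rules. Section 4 treats moments, and Section 5 treats computation and approximate distributions.

## 2 Preliminaries

### 2.1 Combining Rules

An *instance* consists of distributions $P,Q_1,\ldots,Q_k$ on a finite set $\mathcal X$. We assume that the supports of the sources cover that of $P$, since otherwise (1) is vacuous. Let $\Delta$ be the simplex of $\mathbb R^k$ and $\mathbf e_1,\ldots,\mathbf e_k$ its vertices. For $c\in\mathbb R_+^k$, write $|c|=\sum_ic_i$ and $Q_c=\sum_ic_iQ_i$.

Let $f$ be the target function and $L$ a non-negative loss, convex in its first argument. Put $\mathcal L_P(h,f)=\mathrm E_P[L(h(x),f(x))]$ and $\ell_i(x)=L(h_i(x),f(x))$. A *rule* is a map $w\colon\mathcal X\to\Delta$, and it defines the hypothesis $h_w=\sum_iw_ih_i$. By convexity,
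$$\mathcal L_P(h_w,f)\le\langle w,\ell\rangle:=\sum_xP(x)\sum_iw_i(x)\ell_i(x).$$
Any non-negative functions $\ell_i$ can occur, with equality: take the absolute loss, $f=0$ and $h_i=\ell_i$. We therefore work with $\langle w,\ell\rangle$ in both upper and lower bounds. The worst-case loss of $w$ at level $\epsilon$ is
$$R(w,\epsilon)=\max\{\langle w,g\rangle: 0\le g_i\le1,\ \mathrm E_{Q_i}g_i\le\epsilon\text{ for all }i\}.$$

The *distribution weighted* rules are $w_i=(z_iQ_i+\nu/k)/(Q_z+\nu)$, where $z\in\Delta$ and $\nu\ge0$ is a smoothing constant. The *$r$-norm rule* is $w_i=Q_i^r/\sum_jQ_j^r$. For $r=\infty$ it selects a source of largest density. Rules are arbitrary where their denominators vanish.

### 2.2 Rényi Divergence and Minimax Loss

For $\alpha\in(1,\infty]$ we always write $\gamma=1-1/\alpha$. Let $\|\cdot\|_{p,Q}$ denote the norm of $L_p(Q)$. The exponential Rényi divergence $d_\alpha(P\|Q)$ is defined by $d_\alpha(P\|Q)^\gamma=\|P/Q\|_{\alpha,Q}$. Hölder's inequality gives [9, Lemma 1]
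$$\mathrm E_P\,g\le d_\alpha(P\|Q)^\gamma\,\|g\|_{1/\gamma,Q}.\tag{2}$$
Let $d_\alpha=\min_{\lambda\in\Delta}d_\alpha(P\|Q_\lambda)$, and call a minimizer a *projection of order $\alpha$*. We use two benchmarks:
$$B(\epsilon)=\inf_{\alpha\in(1,\infty]}(d_\alpha\epsilon)^\gamma,\qquad\beta(\epsilon)=\max\{\mathrm E_P\,g:0\le g\le1,\ \mathrm E_{Q_i}g\le\epsilon\text{ for all }i\}.$$
The first is the best of the bounds (1) for $M=1$. The second is the power of the best test of level $\epsilon$ of the sources against $P$. By (2), $\beta\le B$.

The *uncovered mass* of $c\in\mathbb R^k_+$ is $G(c)=\sum_x(P(x)-Q_c(x))_+$. This function is convex and non-increasing in each coordinate. The following lemma is a form of the classical Neyman–Pearson duality [7].

**Lemma 1** *For every rule $w$ and $\epsilon\ge0$,*
$$R(w,\epsilon)=\min_{c\in\mathbb R_+^k}\Big[\epsilon|c|+\sum_{x,i}\big(w_i(x)P(x)-c_iQ_i(x)\big)_+\Big].\tag{3}$$
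*Moreover, $\min_wR(w,\epsilon)=\beta(\epsilon)=\min_{c\in\mathbb R^k_+}[\epsilon|c|+G(c)]$.*

**Proof:** The two minima over $c$ are the duals of the linear programs defining $R$ and $\beta$. Taking all $g_i$ equal shows that $R(w,\epsilon)\ge\beta(\epsilon)$. If $c$ is optimal for $\beta(\epsilon)$ and $w_i=c_iQ_i/Q_c$, then $w_iP-c_iQ_i=w_i(P-Q_c)$, and (3) gives $R(w,\epsilon)\le\beta(\epsilon)$. ∎

Thus a distribution weighted rule is minimax at each fixed level. Note that $\beta(\kappa\epsilon)\le\kappa\beta(\epsilon)$ and $B(\kappa\epsilon)\le\kappa B(\epsilon)$ for $\kappa\ge1$.

The *price* of a rule is $\sup_{\epsilon>0}R(w,\epsilon)/B(\epsilon)$. This is the factor in the table above. It also governs tails. For losses $\ell$, define
$$T(u)=\max_iQ_i(\ell_i>u),\qquad I(\ell)=\int_0^\infty B(T(u))\,du.$$
Since $\ell_i=\int_0^\infty1_{\ell_i>u}\,du$, we have
$$\langle w,\ell\rangle\le\int_0^\infty R(w,T(u))\,du\le\operatorname{price}(w)\,I(\ell).\tag{4}$$

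## 3 Guarantees for All Orders

Committing to one order can be costly. Fix a finite $\alpha$ and $\epsilon\in(0,1)$, let $p=\epsilon^{\alpha/(\alpha+1)}$, and take
$$P=(1-p,\,p,\,0),\qquad Q_1=(1-\epsilon,\,\epsilon,\,0),\qquad Q_2=(0,\,p,\,1-p).$$
At $Q_1$, the convex function $Q\mapsto\sum_xP^\alpha/Q^{\alpha-1}$ has derivative $(\alpha-1)(\mathrm E_{Q_1}(P/Q_1)^\alpha-1)>0$ in the direction of $Q_2$. The projection of order $\alpha$ therefore selects $h_1$ alone, whose target loss can be $\epsilon^{\alpha/(\alpha+1)}$. Yet $P\le Q_1+Q_2$, so the order $\infty$ guarantees $2\epsilon$.

### 3.1 Curve Rules

**Definition 2** *A* curve *is a continuous map $c\colon[0,\infty)\to\mathbb R_+^k$ with non-decreasing coordinates, such that $c(0)=0$ and $G(c(t))=0$ for some $t$. For $P(x)>0$, let $\tau(x)$ be the first $t$ with $Q_{c(t)}(x)=P(x)$. The associated* curve rule *is*
$$w_i(x)=\frac{c_i(\tau(x))\,Q_i(x)}{P(x)}.$$

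A straight line $c(t)=tz$ gives the distribution weighted rule with parameter $z$. A general curve enjoys the guarantee of every point through which it passes.

**Lemma 3** *A curve rule satisfies $R(w,\epsilon)\le\epsilon|c(t)|+G(c(t))$ for all $t,\epsilon\ge0$.*

**Proof:** Fix $x$ with $P(x)>0$. The $k$ numbers $w_i(x)P(x)-c_i(t)Q_i(x)$ are all non-negative if $t\le\tau(x)$, and all non-positive otherwise. Their positive parts therefore sum to $(P(x)-Q_{c(t)}(x))_+$. Apply (3). ∎

There is no loss in restricting attention to curve rules.

**Theorem 4** *For every rule $w$ there is a curve rule $w'$ with $R(w',\epsilon)\le R(w,\epsilon)$ for all $\epsilon$.*

**Proof:** The problem (3) separates over coordinates. Coordinate $i$ minimizes $\epsilon c_i$ plus a convex piecewise linear function of $c_i$. Its smallest minimizer $c_i^\epsilon$ is non-increasing in $\epsilon$ and takes finitely many values. The vectors $c^\epsilon$ thus form a finite chain. Join them in increasing order by a polygonal path starting at $0$, and continue in the direction $(1,\ldots,1)$. By Lemma 3, the resulting rule satisfies $R(w',\epsilon)\le\epsilon|c^\epsilon|+G(c^\epsilon)$. This is at most $R(w,\epsilon)$, by (3) and the subadditivity of the positive part. ∎

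### 3.2 A Universal Curve

For $s>0$, let $\lambda(s)\in\Delta$ minimize $G(s\lambda)$, and let $G^*(s)$ be the minimum, with $G^*(0)=1$. The function $G^*$ is non-increasing and vanishes for $s\ge d_\infty$. As the value of a parametric linear program, it is convex and piecewise linear. By interpolating the optimal vectors $s\lambda(s)$ between breakpoints, we may take $\lambda$ continuous. Define
$$c^*(t)=\int_0^t\lambda(s)\,ds.$$

**Theorem 5** *The map $c^*$ is a curve, and its rule $w^*$ satisfies, for every $\epsilon\ge0$,*
$$R(w^*,\epsilon)\le\beta(e\epsilon)\le e\min_wR(w,\epsilon).$$

**Proof:** For $b>0$, the measure $ds/s$ is a probability measure on $[b,eb]$, and coordinatewise
$$c^*(eb)\ge\int_b^{eb}s\lambda(s)\,\frac{ds}s.$$
By the monotonicity and convexity of $G$,
$$G(c^*(eb))\le\int_b^{eb}G^*(s)\,\frac{ds}s\le G^*(b).$$
Taking $b=d_\infty$ shows that $c^*$ is a curve. The inequality $G(c^*(eb))\le G^*(b)$ also holds at $b=0$. Since $|c^*(eb)|=eb$, Lemmas 3 and 1 give
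$$R(w^*,\epsilon)\le\min_{b\ge0}\,[e\epsilon b+G^*(b)]=\beta(e\epsilon).\qquad∎$$

Together with $\beta\le B$ and (4), this yields the following guarantees. The rule $w^*$ is the same in all of them, and depends only on $P,Q_1,\ldots,Q_k$.

**Corollary 6** *If $L\le M$ and $\mathcal L_{Q_i}(h_i,f)\le\epsilon$ for all $i$, then for all $\alpha\in(1,\infty]$,*
$$\mathcal L_P(h_{w^*},f)\le(e\,d_\alpha\,\epsilon)^{\gamma}M^{1/\alpha}.$$
*For any loss, bounded or not, and every $u\ge0$,*
$$\Pr_{x\sim P,\ i\sim w^*(x)}[\ell_i(x)>u]\le\beta(eT(u)),\qquad\text{and hence}\qquad\mathcal L_P(h_{w^*},f)\le e\,I(\ell).$$

### 3.3 Lower Bound

This section shows that $e$ is optimal even against the weaker benchmark $B$. We begin with a construction that will also be used in Section 3.4.

A *pattern* consists of disjoint finite sets of *types* $Y_1,\ldots,Y_n$, together with a number $p(y)>0$ and a vector $q(y)\in(0,\infty)^k$ for each type. It also specifies vectors $c^1,\ldots,c^n\in\mathbb R^k_+$ such that $K_t:=|c^t|\ge2$ and
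$$c^t\cdot q(y)\ge p(y)\quad\text{for all }y\in Y_{\le t}:=Y_1\cup\cdots\cup Y_t.$$
An *attack* $\sigma$ specifies a distribution $\sigma_{t,i}$ on $Y_{\le t}$ for each $t$ and each source $i$. For a map $v$ from types to $\Delta$, let
$$V_t=\frac1{K_t}\sum_{i,y}\sigma_{t,i}(y)\,v_i(y)\frac{p(y)}{q_i(y)},\qquad V(v,\sigma)=\frac1n\sum_{t=1}^nV_t.$$

**Lemma 7** *For every pattern and $\eta>0$, there are an integer $N$ and an instance with the following properties.*

*(a) Every point $x$ but one has a type $y$, with $P(x)=p(y)/N$ and $Q_i(x)=q_i(y)/N$.*

*(b) For every attack $\sigma$ and rule $w$, there are losses $\ell$ with $I(\ell)\le1+\eta$ and $\langle w,\ell\rangle\ge V(v,\sigma)-\eta$, where $v(y)$ is the average of $w$ over the points of type $y$.*

*(c) Given $\sigma$, the same $\ell$ serves all rules that are constant on each type.*

**Proof:** Choose $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)\le1+\eta$. Let $H=\max_{y,i}p(y)/q_i(y)$ and $S=\sum_y(p(y)+|q(y)|)$. Start with a positive rational $m_1\le1/(2S)$ and $\epsilon_0=1$. For $t=1,\ldots,n$, choose in turn:

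- a positive $\epsilon_t\le\min\{\delta\epsilon_{t-1},\ m_t\min_{y,i}q_i(y)\}$;
- a finite $\alpha_t>1$ so large that $(2/(K_t\epsilon_t))^{1/\alpha_t}\le1+\delta$;
- a positive rational $m_{t+1}\le m_t$ with $m_{t+1}SH^{\alpha_t-1}\le1$.

Take $N$ such that all $m_tN$ are integers and $S/N\le\delta\epsilon_n$. Create $m_tN$ points of each type in $Y_t$. One more point $x_0$ receives the remaining mass of each distribution, which is at least $1/2$.

For $\lambda=c^t/K_t$, the ratio $P/Q_\lambda$ is at most $K_t$ at $x_0$ and on the types in $Y_{\le t}$. It is at most $H$ on the other points, whose target mass is at most $m_{t+1}S$. Hence $d_{\alpha_t}^{\alpha_t-1}\le K_t^{\alpha_t-1}+1\le2K_t^{\alpha_t-1}$, and
$$B(\epsilon_t)\le2^{1/\alpha_t}(K_t\epsilon_t)^{1-1/\alpha_t}\le(1+\delta)K_t\epsilon_t.\tag{5}$$

Form a set $A_{t,i}$ by taking, for each $y\in Y_{\le t}$, the $\lfloor\sigma_{t,i}(y)\epsilon_tN/q_i(y)\rfloor$ points of type $y$ with the largest values of $w_i$. The choice of $\epsilon_t$ ensures that there are enough points. Ties are broken in a fixed order, which gives (c). Then $Q_i(A_{t,i})\le\epsilon_t$ and
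$$\sum_i\sum_{x\in A_{t,i}}P(x)w_i(x)\ge K_t\epsilon_tV_t-S/N\ge K_t\epsilon_t(V_t-\delta).$$
Put $a_t=1/(nK_t\epsilon_t)$ and $\ell_i=\sum_ta_t1_{A_{t,i}}$. Then $\langle w,\ell\rangle\ge V(v,\sigma)-\delta$, and $\delta\le\eta$.

For $u\ge a_1+\cdots+a_{t-1}$ we have $T(u)\le\epsilon_t+\cdots+\epsilon_n\le\epsilon_t/(1-\delta)$, and $T(u)=0$ for $u\ge a_1+\cdots+a_n$. By (5),
$$I(\ell)\le\sum_t\frac{a_tB(\epsilon_t)}{1-\delta}\le1+\eta.\qquad∎$$

**Theorem 8** *For all integers $k,m\ge1$ and every $\eta>0$, there is an instance with $k$ sources on which every rule has price at least*
$$\Big(1+\frac1m\Big)^m-\frac{m(m+1)}k-\eta.$$

Taking $m=\lceil k^{1/3}\rceil$ gives the lower bound $e-O(k^{-1/3})$.

**Proof:** Let $\theta=1+1/m$, $A=\theta^m$ and $b_i=2\theta^i$. For a small $\delta>0$, let $\zeta=\delta/(3b_k)$. Use the pattern with $n=k$, $Y_t=\{y_t\}$, $p(y_t)=1$, $c^t=b_t\mathbf e_t$, and
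$$q_i(y_t)=1/b_i\ \text{ for }i\ge t,\qquad q_i(y_t)=\zeta\ \text{ for }i<t.$$
Given $v$, let $\sigma_{t,i}$ be concentrated on a type of $Y_{\le t}$ maximizing $v_i/q_i$. Put $\mu_i=\max_{s\le i}v_i(y_s)\in[0,1]$.

For $i\ge t$, the maximum of $v_i/q_i$ is at least $b_iv_i(y_t)$. For $i<t$, it is at least both $b_i\mu_i$ and $v_i(y_t)/\zeta$. Averaging these with weights $1-\delta$ and $\delta$, and using $A\le3$, it is at least $(1-\delta)b_i\mu_i+Ab_tv_i(y_t)$. Therefore
$$\begin{aligned}\frac{V_t}{1-\delta}&\ge\sum_{i<t}\big(\theta^{i-t}\mu_i+Av_i(y_t)\big)+\sum_{i\ge t}\theta^{i-t}v_i(y_t)\\&\ge A+\sum_{i<t}\theta^{i-t}\mu_i-\sum_{i\ge t}(A-\theta^{i-t})_+\,\mu_i,\end{aligned}$$
where the second line uses $\sum_iv_i(y_t)=1$ and $v_i(y_t)\le\mu_i$ for $i\ge t$. When we sum over $t$, the coefficient of $\mu_i$ is at least
$$\sum_{j=1}^{k-i}\theta^{-j}-\sum_{j=0}^{m-1}(A-\theta^j)=m(1-\theta^{i-k})-m=-m\theta^{i-k}.$$
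Since $\sum_{i\le k}\theta^{i-k}\le m+1$, we obtain $V(v,\sigma)\ge(1-\delta)(A-m(m+1)/k)$. Lemma 7 and (4) complete the proof. ∎

In this theorem the rule is fixed before the hypotheses. Some such restriction is necessary, since a rule that knows all the $\ell_i(x)$ can select the smallest. The lower bounds of the next section need no such restriction.

### 3.4 Source-Based Combining Rules

A rule is *source-based* if $w(x)$ is a function of the vector $(Q_1(x),\ldots,Q_k(x))$. The function itself may be chosen with knowledge of $P$. Distribution weighted and $r$-norm rules are source-based. For $1\le r<\infty$, let
$$\kappa_r=1+(k-1)\sup_{s>0}\frac s{1+s^r}=1+(k-1)\frac{(r-1)^{1-1/r}}r,$$
so that $\kappa_1=k$, and let $\kappa_\infty=k$. For $k\ge2$, the unique minimum is $\kappa_2=(k+1)/2$.

**Theorem 9** *For $r\in[1,\infty]$, the $r$-norm rule satisfies $R(w,\epsilon)\le\beta(\kappa_r\epsilon)$ for all $\epsilon$. In particular, its price is at most $\kappa_r$.*

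**Proof:** Let $j\ne i$, $Q_j(x)>0$ and $s=Q_i(x)/Q_j(x)$. Then $Q_i(x)w_j(x)\le Q_j(x)\,s/(1+s^r)$ for finite $r$, and $Q_i(x)w_j(x)\le Q_j(x)$ for $r=\infty$. If $Q_j(x)=0$, then $Q_i(x)w_j(x)=0$. Thus, for non-negative functions $g_j$ and every $i$,
$$\mathrm E_{Q_i}\sum_jw_jg_j\le\kappa_r\max_j\mathrm E_{Q_j}g_j.\tag{6}$$
If $(g_j)$ is feasible for $R(w,\epsilon)$, then $\sum_jw_jg_j$ is feasible for $\beta(\kappa_r\epsilon)$. ∎

Neither the target distribution nor the labels help to improve these factors.

**Theorem 10** *Let $k\ge2$ and $\eta>0$. For each class below, there are an instance and fixed losses $\ell$, with $I(\ell)>0$, such that every rule in the class has $\langle w,\ell\rangle\ge(\kappa-\eta)I(\ell)$, and hence price at least $\kappa-\eta$:*

*(a) all source-based rules, with $\kappa=(k+1)/2$;*

*(b) all distribution weighted rules, with $\kappa=k$;*

*(c) the $r$-norm rule, with $\kappa=\kappa_r$.*

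**Proof:** All these rules are constant on types. By Lemma 7, it suffices to give a pattern and an attack, independent of the rule, for which $V$ is bounded below by a quantity arbitrarily close to $\kappa$.

For (a) and (b), let $0<\delta\le1/2$, $\zeta=\delta/k$, $n=k$ and $Y_t=\{y_{t,1},\ldots,y_{t,k}\}$. Set $p(y_{t,j})=\delta^{-t}$. Set $q_i(y_{t,j})=1$ if $i\in\{t,j\}$, and $q_i(y_{t,j})=\zeta$ otherwise. With $c^t=\sum_{s\le t}\delta^{-s}\mathbf e_s$, this is a pattern, and $\delta^{-t}/K_t\ge1-\delta$.

(a) Let $\sigma_{t,i}$ give mass $\zeta$ to each $y_{t,j}$ with $j\ne i$, and the rest to $y_{t,i}$. Then
$$V_t\ge(1-\delta)^2\Big[\sum_iv_i(y_{t,i})+\sum_j\sum_{i\notin\{t,j\}}v_i(y_{t,j})\Big].$$
For a source-based rule, $v(y_{t,j})$ depends only on the set $\{t,j\}$. There are $k(k+1)/2$ such sets, and every coordinate of each corresponding vector appears in the bracket for some $t$. Hence $V\ge(1-\delta)^2(k+1)/2$.

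(b) Let every $\sigma_{t,i}$ be concentrated on $y_{t,t}$. With $q=q(y_{t,t})$ and $\nu'=N\nu$,
$$\frac{V_t}{1-\delta}\ge\frac{1+(\nu'/k)\sum_i1/q_i}{z\cdot q+\nu'}\ge\frac{1+\nu'/(2\zeta)}{z_t+\zeta+\nu'}\ge\frac1{z_t+2\zeta}.$$
By convexity, the average of the last expression over $t$ is at least $k/(1+2\delta)$.

(c) Take $n=1$, $Y_1=\{y_1,\ldots,y_k\}$, $p=2$ and $c^1=2\mathbf e_1$. Set $q_1(y_j)=1$ for all $j$, set $q_j(y_j)=1/s$ for $j>1$, and let all other entries be $\zeta$. Let $\sigma_{1,i}$ be concentrated on $y_i$. As $\zeta\to0$, $V$ tends to $1+(k-1)s/(1+s^r)$. For $r=\infty$ and $s<1$, it tends to $1+(k-1)s$. Optimize over $s$. ∎

The instances in (a) and (b) have $d_\infty$ exponential in $k$. On the same instances and losses, $w^*$ has loss at most $e\,I(\ell)$. A factor independent of $k$ thus requires a rule that distinguishes points with the same source densities, as a curve rule does through $P(x)$.

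## 4 Moment Guarantees

Suppose now that the source losses are controlled by a moment. Inequality (2) gives one guarantee for each moment, again with a different projection for each. This section asks for all of them at once, which is a stronger requirement than attaining (1) for all orders.

### 4.1 Power Moments

We first bound the norms of a truncated density ratio.

**Lemma 11** *Let $\alpha,\alpha'\in(1,\infty)$ have exponents $\gamma,\gamma'$, and let $d_\alpha(P\|Q)<\infty$. For $\epsilon>0$, put $\rho=P/Q$, $\phi=(d_\alpha(P\|Q)\epsilon)^\gamma$ and $b=\phi/\epsilon$. Then $P(\rho>b)\le\phi$. Moreover, a set $A$ satisfies*
$$\|\rho1_A\|_{\alpha',Q}\le\phi/\epsilon^{\gamma'}$$
*if $\gamma'\ge\gamma$ and $\rho\le b$ on $A$, or if $\gamma'\le\gamma$ and $P(A)\le\phi$.*

**Proof:** We have $\mathrm E_Q\rho^\alpha=b^\alpha\epsilon$, so $P(\rho>b)\le b^{1-\alpha}\mathrm E_Q\rho^\alpha=\phi$. In the first case, $\mathrm E_Q[\rho^{\alpha'}1_A]\le b^{\alpha'}\epsilon$, which is the claim. In the second, let $\vartheta=\gamma'/\gamma$. Then $1/\alpha'=(1-\vartheta)+\vartheta/\alpha$, and Hölder's inequality gives
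$$\|\rho1_A\|_{\alpha',Q}\le P(A)^{1-\vartheta}\|\rho\|_{\alpha,Q}^\vartheta\le\phi^{1-\vartheta}(\phi/\epsilon^\gamma)^\vartheta=\phi/\epsilon^{\gamma'}.\qquad∎$$

**Theorem 12** *Every instance admits a rule $w$ such that, for all non-negative losses $\ell$ and all $\alpha\in(1,\infty]$,*
$$\langle w,\ell\rangle\le12\,d_\alpha^\gamma\,\max_i\|\ell_i\|_{1/\gamma,Q_i}.$$

**Proof:** For each finite $\alpha$, the rules satisfying the inequality for all $\ell$ form a closed subset of the compact set $\Delta^{\mathcal X}$. The case $\alpha=\infty$ follows by a limit, since $d_\alpha\le d_\infty$. It therefore suffices to treat a finite set $\Gamma\subset(0,1)$ of exponents.

*Selecting orders.* For $\gamma\in\Gamma$, let $\phi_\gamma(\epsilon)=(d_\alpha\epsilon)^\gamma$, and let $\phi=\min_{\gamma\in\Gamma}\phi_\gamma$ on $(0,\infty)$. In logarithmic coordinates, the $\phi_\gamma$ are lines with distinct slopes. Among those that touch $\phi$, choose an inclusion-minimal family $\phi_1,\ldots,\phi_n$, with exponents $\gamma_1<\cdots<\gamma_n$, such that $\min_m\phi_m\le2\phi$. Letting $\epsilon$ tend to $\infty$ and to $0$ shows that $\gamma_1=\min\Gamma$ and $\gamma_n=\max\Gamma$.

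By minimality, for each $m$ there is a point $\omega_m$ at which all chosen functions other than $\phi_m$ exceed $2\phi$. Hence there are breakpoints $\infty=\epsilon_0>\epsilon_1>\cdots>\epsilon_n=0$ such that $\phi_m$ is the least chosen function exactly on $[\epsilon_m,\epsilon_{m-1}]$. This interval contains $\omega_m$, and also a point $\xi_m$ where $\phi_m=\phi$.

*The rule.* Let $\lambda^m$ be a projection for the exponent $\gamma_m$, and let $\rho_m=P/Q_{\lambda^m}$. Assign each $x$ in the support of $P$ to the first $m<n$ with $\rho_m(x)\le\phi_m(\epsilon_m)/\epsilon_m$, and to $n$ if there is none. Let $A_m$ be the set assigned to $m$, and put $w_i=\lambda_i^mQ_i/Q_{\lambda^m}$ on $A_m$. By Lemma 11, for $m\ge2$,
$$P(A_m)\le\phi_{m-1}(\epsilon_{m-1})=\phi_m(\epsilon_{m-1}).\tag{7}$$

Fix $\gamma\in\Gamma$. By Jensen's inequality, $g_m=\sum_i\lambda_i^mQ_i\ell_i/Q_{\lambda^m}$ satisfies $\|g_m\|_{1/\gamma,Q_{\lambda^m}}\le\max_i\|\ell_i\|_{1/\gamma,Q_i}$. By Hölder's inequality on each $A_m$, it remains to prove that $\sum_ma_m\le12$, where
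$$a_m=\|\rho_m1_{A_m}\|_{\alpha,Q_{\lambda^m}}\big/d_\alpha^\gamma.$$

*Summing the pieces.* Let $\psi_m=\phi_m/\phi_\gamma$, $\psi=\phi/\phi_\gamma$ and $t_m=\psi_m(\xi_m)=\psi(\xi_m)\in(0,1]$. Let $j$ be the last index with $\gamma_j\le\gamma$. Lemma 11 and (7) give
$$a_m\le\psi_m(\epsilon_m)\quad(m\le j,\ m<n),\qquad a_m\le\psi_m(\epsilon_{m-1})\quad(m>j).$$
If $j=n$, then $\gamma=\gamma_n$ and $a_n\le1$. In particular, $a_m\le2$ for every $m$.

For $m\le j$, the function $\psi_m$ is non-increasing. Thus, for $2\le m\le j$,
$$a_{m-1}\le\psi_{m-1}(\epsilon_{m-1})=\psi_m(\epsilon_{m-1})\le t_m.$$
For $3\le m\le j$ we have $\xi_m\le\omega_{m-1}\le\xi_{m-2}$. Since $\log\psi$ is concave in $\log\epsilon$,
$$t_m\ge\psi_m(\omega_{m-1})>2\psi(\omega_{m-1})\ge2\min\{t_m,t_{m-2}\}.$$
This forces $t_{m-2}<t_m/2$. Hence $\sum_{m\le j}t_m\le4$, and $\sum_{m\le j}a_m\le4+a_j\le6$.

For $m>j$, the function $\psi_m$ is increasing. In the same way, $a_{m+1}\le\psi_m(\epsilon_m)\le t_m$ and $t_m\ge\psi_m(\omega_{m+1})>2\min\{t_m,t_{m+2}\}$ whenever these indices exist. Hence $\sum_{m>j}a_m\le6$. ∎

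Apart from the constant 12, the bound is optimal on every instance and for every finite order. Indeed, let $\lambda$ be a projection of order $\alpha$, and let every $\ell_i$ equal $g=(P/Q_\lambda)^{\alpha-1}$, with $g=0$ off the support of $P$. First-order optimality of $\lambda$ gives $\mathrm E_{Q_i}g^{1/\gamma}\le d_\alpha^{\alpha-1}=\mathrm E_P\,g$ for all $i$. Every rule then has loss at least $d_\alpha^\gamma\max_i\|g\|_{1/\gamma,Q_i}$. By Theorem 8, the constant 12 cannot be replaced by a number less than $e$.

### 4.2 General Convex Moments

One might expect Theorem 12 to extend to every moment condition. For a convex $\Psi\colon[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi\not\equiv0$, let
$$R_\Psi(w)=\sup\{\langle w,\ell\rangle:\mathrm E_{Q_i}\Psi(\ell_i)\le1\text{ for all }i\},\qquad R_\Psi^*=\inf_wR_\Psi(w).$$
In this generality, the 2-norm rule turns out to be optimal among *all* rules.

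**Theorem 13** *The 2-norm rule satisfies $R_\Psi(w)\le\frac{k+1}2R_\Psi^*$ for every $\Psi$. Conversely, for every $k$ and $\eta>0$, there is an instance on which every rule $w$ has $R_\Psi(w)\ge(\frac{k+1}2-\eta)R_\Psi^*$ for some $\Psi$.*

**Proof:** Let $w$ be the 2-norm rule, let $\ell$ be feasible, and put $g=\kappa_2^{-1}\sum_jw_j\ell_j$. Convexity gives $\Psi(g)\le\kappa_2^{-1}\sum_jw_j\Psi(\ell_j)$. By (6), the losses $(g,\ldots,g)$ are feasible. Hence $R^*_\Psi\ge\mathrm E_P\,g=\langle w,\ell\rangle/\kappa_2$.

For the converse, list the subsets of $\{1,\ldots,k\}$ of size one or two as $S_1,\ldots,S_n$, where $n=k(k+1)/2$. Let $0<\delta\le1/(3k)$ and $u_m=\delta^{-m}$. Create points $x_1,\ldots,x_n$ with
$$P(x_m)=\delta^m,\qquad Q_i(x_m)=\begin{cases}\delta^{2m}&\text{if }i\in S_m,\\\delta^{2m+1}&\text{otherwise.}\end{cases}$$
A point $x_0$ receives the remaining mass of each distribution, which is at least $1/2$. For each source $t$, let $\Psi_t$ interpolate $u^2$ linearly at the nodes $0$, $u_{n+1}$, and those $u_m$ with $t\in S_m$. Extend it linearly beyond $u_{n+1}$.

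To the right of $u_{m-1}$, the slope of $\Psi_t$ is at least $u_m$, and at least $u_{m+1}$ if $t\notin S_m$. In both cases it is at least $P(x_m)/Q_t(x_m)$. Since $P(x_m)u_{m-1}=\delta$, for all $u\ge0$ we have
$$P(x_m)\,u\le Q_t(x_m)\Psi_t(u)+\delta.$$
Also $P(x_0)u\le Q_t(x_0)\Psi_t(u)$, because $\Psi_t(u)\ge u/\delta$. The rule that always selects source $t$ therefore shows that $R^*_{\Psi_t}\le1+n\delta$.

Now define losses $\ell^t$. Set $\ell_i^t(x_m)=(1-k\delta)u_m$ if $S_m=\{t,i\}$, set $\ell_i^t(x_m)=u_m$ if $t\in S_m$ and $i\notin S_m$, and let all other values be zero. For each $i$, the first case contributes at most $1-k\delta$ to $\mathrm E_{Q_i}\Psi_t(\ell^t_i)$. The second occurs at most $k$ times and contributes $\delta$ each time. Thus $\ell^t$ is feasible for $\Psi_t$.

Every pair $(m,i)$ falls under one of the two cases for some $t$. Hence, for any rule $w$,
$$\sum_{t=1}^kR_{\Psi_t}(w)\ge\sum_{t=1}^k\langle w,\ell^t\rangle\ge(1-k\delta)\sum_{m=1}^n\sum_iw_i(x_m)=(1-k\delta)n.$$
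So $R_{\Psi_t}(w)\ge(1-k\delta)(k+1)/2$ for some $t$. Taking $\delta$ small completes the proof. ∎

## 5 Computation and Approximate Distributions

Each $\lambda(s)$ solves a linear program, and few of these programs are needed. Let $b_0$ be the least positive value of $P$. For $s\le b_0$ we have $G(s\lambda)=1-sQ_\lambda(\operatorname{supp}P)$, so $\lambda(b_0)$ is optimal throughout that range. Fix $\theta>1$. For $s>b_0$, use the solution at the largest grid point $b_0\theta^m\le s$, and stop updating once the uncovered mass is zero. The resulting $\widetilde\lambda$ satisfies $G(s\widetilde\lambda(s))\le G^*(s/\theta)$. The proof of Theorem 5 then gives a polygonal curve whose rule has $R(w,\epsilon)\le\beta(e\theta\epsilon)$, using $O(1+\log_\theta(d_\infty/b_0))$ linear programs.

The rule is also stable under estimation error. Suppose that $\widehat w$ is the rule of Theorem 5 for an estimated instance, each of whose distributions is within total variation distance $\delta$ of the true one. Expectations of $[0,1]$-valued functions change by at most $\delta$. Writing $\widehat R$ and $\widehat\beta$ for the estimated quantities, we obtain
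$$R(\widehat w,\epsilon)\le\widehat R(\widehat w,\epsilon+\delta)+\delta\le\widehat\beta(e\epsilon+e\delta)+\delta\le\beta\big(e\epsilon+(e+1)\delta\big)+2\delta.$$

## 6 Conclusion

Distribution weighted combinations are minimax at each fixed level of source loss, but they lose a factor $k$ when several levels matter at once. Replacing their parameter by a curve reduces this factor to $e$, which is optimal. A constant factor is also possible for all power moments, the case governed by the Rényi divergences, and is impossible for general convex moments. We leave open the best constant for power moments, which lies between $e$ and 12, and the exact optimal price for each fixed $k$.
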